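# A short convergence proof for a proximal bundle method in nonsmooth DC programming

Claude

*Autonomous unpublished manuscript*

**Abstract** De Oliveira (2019) introduced a proximal bundle method with Bregman regularization for minimizing the difference of two finite convex functions over a closed convex set. His main theorem assumes a bounded initial level set. It states that cluster points of the stability centers are critical, and that a positive tolerance stops the method at an approximately critical point. The error is linear in the tolerance if the Bregman kernel has a locally Lipschitz gradient. We give a short, self-contained proof of the whole theorem. One estimate certifies criticality in every case, and null steps are handled by a sign argument that never examines the error of the cutting-plane model. We also give a counterexample to the companion theorem on d-stationary points, where the second component is a finite maximum of differentiable convex functions, and prove that theorem for a modified algorithm.

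**Keywords** DC programming · Nonsmooth optimization · Bundle methods · Bregman distances

## 1 Introduction

This note deals with the difference-of-convex (DC) program

$$\min_{x\in X} f(x),\qquad f:=f_1-f_2. \tag{1}$$

Here $X\neq\emptyset$ is a closed convex subset of an open convex set $\Omega\subset\mathbb R^n$, and $f_1,f_2:\Omega\to\mathbb R$ are convex and possibly nonsmooth.

The method of de Oliveira [3] linearizes $f_2$ at a stability center, replaces $f_1$ by a cutting-plane model, and adds a Bregman term. Related algorithms treat DC constraints [12] or add a line search [5]. The main convergence result, [3, Theorem 1], rests on ten auxiliary statements, and we know of no other proof of it in the same generality. Approximate subgradients are constructed separately for serious and for null steps. An appendix shows that the model error vanishes along null steps, finds by contradiction a subsequence of trial points tending to the center, and then extends the convergence to the whole sequence.

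In convex optimization, the analysis of null steps goes back to Kiwiel [6] and to Correa and Lemaréchal [2], and shorter quantitative versions now exist for the Euclidean distance. Díaz and Grimmer [4] derive a quadratic recursion for the optimal value of the master program by solving an unconstrained two-cut problem in closed form. Liang and Monteiro [7] and Liao and Zheng [9] play the increase of this value against the distance between consecutive trial points. The argument of [9] is the closest to ours. It bounds the model error by that distance and compares the master program with the exact proximal subproblem.

We keep the comparison with consecutive trial points, but need neither the model error nor the exact proximal subproblem. Normalize the master objective so that it vanishes at the center, and write $-\Delta_k$ for its minimum. The proof then consists of two observations.

- At every iteration, the optimality condition of the master program is already a certificate of approximate criticality, with an error controlled by the step length.
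- After a null step, the new master objective is *positive* at the rejected point. Hence $\Delta_{k+1}$ is at most a constant times the distance from that point to the next trial point. The squares of these distances are summable.

The remaining ingredients are standard. Lemma 1 is the three-point inequality for Bregman distances [1]. Versions of Lemma 2(a), of the lower bound in (10), and of the first inequality in (12) appear in [3, Lemmas 1 and 7]. All of them are proved below.

Section 2 fixes the notation and Sect. 3 recalls the method. The theorem is proved in Sect. 4. Section 5, which that proof does not use, concerns d-stationary points, and Sect. 6 concludes.

## 2 Basic concepts and notation

The norm is Euclidean, $B(0;r)$ is the closed ball of radius $r$, and $i_X$ is the indicator function of $X$. For $\bar x\in X$ and $\epsilon\ge0$, the inclusion $g\in\partial_\epsilon[f_1+i_X](\bar x)$ means that

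$$f_1(x)\ge f_1(\bar x)+\langle g,x-\bar x\rangle-\epsilon\qquad\forall x\in X.$$

The subscript is dropped when $\epsilon=0$. A point $\bar x\in X$ is *critical* for (1) if

$$\partial f_2(\bar x)\cap\partial[f_1+i_X](\bar x)\ne\emptyset, \tag{2}$$

and *d-stationary* if $\partial f_2(\bar x)\subset\partial[f_1+i_X](\bar x)$.

Let $\omega:\Omega\to\mathbb R$ be continuously differentiable and strongly convex on $X$. Thus, for some $\rho>0$,

$$D(x,y):=\omega(x)-\omega(y)-\langle\nabla\omega(y),x-y\rangle\ \ge\ \tfrac\rho2\|x-y\|^2\qquad\forall x,y\in X. \tag{3}$$

Strong convexity in another norm, as allowed in [3], only changes $\rho$.

The main proof uses two textbook facts.

- A finite convex function on $\Omega$ is continuous, and its subgradients over any compact subset of $\Omega$ are bounded [11, Theorems 10.1 and 24.7].
- Let $\phi:\mathbb R^n\to\mathbb R$ be convex, and let $Q$ be differentiable on $\Omega$ and convex on $X$. If $y$ minimizes $\phi+Q$ over $X$, then some $p\in\partial\phi(y)$ satisfies $\langle p+\nabla Q(y),x-y\rangle\ge0$ for all $x\in X$. This follows from the sum rule [11, Theorem 23.8].

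## 3 The proximal bundle method

At iteration $k$ the method holds a stability center $\hat x^k\in X$, a subgradient $\hat g_2^k\in\partial f_2(\hat x^k)$, a prox-parameter $\mu_k$, and a finite bundle of affine minorants of $f_1$. Their maximum is the model $\check f_1^k$. An oracle call at $x^j$ returns $f_1(x^j)$ and $g_1^j\in\partial f_1(x^j)$, and so provides the linearization

$$\bar f_1^j(x):=f_1(x^j)+\langle g_1^j,x-x^j\rangle .$$

We collect the smooth part of the master objective in

$$Q_k(x):=\mu_kD(x,\hat x^k)-\langle\hat g_2^k,x-\hat x^k\rangle-f_1(\hat x^k).$$

Since $Q_k-\mu_k\omega$ is affine,

$$Q_k(x)=Q_k(y)+\langle\nabla Q_k(y),x-y\rangle+\mu_kD(x,y)\qquad\forall x,y\in X. \tag{4}$$

The trial point is the unique solution of the strongly convex master program

$$x^{k+1}:=\arg\min_{x\in X}\ \check f_1^k(x)+Q_k(x). \tag{5}$$

Its optimality condition provides $p^{k+1}\in\partial\check f_1^k(x^{k+1})$ such that

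$$\langle p^{k+1}+\nabla Q_k(x^{k+1}),x-x^{k+1}\rangle\ge0\qquad\forall x\in X. \tag{6}$$

In [3], this vector is obtained from the Lagrange multipliers. It defines the *aggregate linearization*

$$a_k(x):=\check f_1^k(x^{k+1})+\langle p^{k+1},x-x^{k+1}\rangle,\qquad a_k\le\check f_1^k\le f_1 .$$

**Algorithm 1** (de Oliveira [3])

Choose $x^0\in X$, $\kappa\in(0,1]$, $0<\underline\mu\le\mu_0\le\bar\mu<\infty$ and $\delta\ge0$. Set $\hat x^0=x^0$, compute $\hat g_2^0\in\partial f_2(x^0)$, and start with the bundle $\{\bar f_1^0\}$. For $k=0,1,2,\dots$:

1. Solve (5). If $\|x^{k+1}-\hat x^k\|\le\delta$, stop and return $\hat x^k$.
2. Call the oracle at $x^{k+1}$ and test whether
$$f_1(x^{k+1})\le f_1(\hat x^k)+\langle\hat g_2^k,x^{k+1}-\hat x^k\rangle-\kappa\underline\mu D(x^{k+1},\hat x^k). \tag{7}$$
3. *Serious step*, if (7) holds. Set $\hat x^{k+1}=x^{k+1}$ and compute $\hat g_2^{k+1}\in\partial f_2(x^{k+1})$. Choose $\mu_{k+1}\in[\underline\mu,\bar\mu]$ and a bundle containing $\bar f_1^{k+1}$.
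4. *Null step*, otherwise. Keep the center and its subgradient. Choose $\mu_{k+1}\in[\mu_k,\bar\mu]$ and a bundle containing $\bar f_1^{k+1}$, $a_k$ and the linearization at the center.

The original version also requires $\kappa<1$, a twice differentiable $\omega$, and $\mu_{k+1}\le\mu_k$ at serious steps. Each of its runs is therefore a run of Algorithm 1.

Throughout, we write

$$m:=\underline\mu\rho,\qquad t_k:=\|x^{k+1}-\hat x^k\|,\qquad \Delta_k:=-\big[\check f_1^k(x^{k+1})+Q_k(x^{k+1})\big].$$

**Lemma 1** *For all $x\in X$,*

$$a_k(x)+Q_k(x)\ \ge\ -\Delta_k+\mu_kD(x,x^{k+1}). \tag{8}$$

*Proof* By (4) with $y=x^{k+1}$, the left side minus the right side is the inner product in (6). □

**Lemma 2**

(a) *At a serious step, $f(\hat x^{k+1})\le f(\hat x^k)-\frac{\kappa m}{2}t_k^2$.*

(b) *At a null step, $f_1(x^{k+1})+Q_k(x^{k+1})>0$.*

*Proof* Subtracting the inequality $f_2(x^{k+1})\ge f_2(\hat x^k)+\langle\hat g_2^k,x^{k+1}-\hat x^k\rangle$ from (7) gives

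$$f(x^{k+1})\le f(\hat x^k)-\kappa\underline\mu D(x^{k+1},\hat x^k), \tag{9}$$

and (a) follows from (3). Item (b) is the negation of (7), combined with $\mu_k\ge\kappa\underline\mu$. □

## 4 Convergence analysis

Assume that the level set $S:=\{x\in X:f(x)\le f(x^0)\}$ is bounded. It is then compact, and by Lemma 2(a) it contains every center. Fix $G>0$ such that $\|g_1-g_2\|\le G$ whenever $x\in S$, $g_1\in\partial f_1(x)$ and $g_2\in\partial f_2(x)$.

### 4.1 An estimate valid at every iteration

**Lemma 3** *Let $r^k:=\mu_k\big(\nabla\omega(\hat x^k)-\nabla\omega(x^{k+1})\big)$. Then*

$$\tfrac m2t_k^2\le\Delta_k\le Gt_k \tag{10}$$

*and*

$$\hat g_2^k+r^k\in\partial_{Gt_k}[f_1+i_X](\hat x^k). \tag{11}$$

*Proof* The bundle contains the linearization at the center, whose slope we call $\hat g_1^k$. As $D\ge0$,

$$-\Delta_k\ge\langle\hat g_1^k-\hat g_2^k,x^{k+1}-\hat x^k\rangle\ge-Gt_k .$$

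Next, (8) and $a_k\le f_1$ give $f_1(x)\ge-\Delta_k+\mu_kD(x,x^{k+1})-Q_k(x)$ on $X$. The terms $\mu_k\omega(x)$ cancel, so the right side is affine in $x$. Its slope is $\hat g_2^k+r^k$, and its value at $\hat x^k$ is $f_1(\hat x^k)-\Delta_k+\mu_kD(\hat x^k,x^{k+1})$. By (3),

$$f_1(x)\ge f_1(\hat x^k)+\langle\hat g_2^k+r^k,x-\hat x^k\rangle-\Delta_k+\tfrac m2t_k^2\qquad\forall x\in X.$$

Taking $x=\hat x^k$ completes (10), and using $\Delta_k\le Gt_k$ gives (11). □

By (10), $t_k\le2G/m$. Hence all iterates lie in the compact set

$$K:=\{x\in X:\operatorname{dist}(x,S)\le2G/m\}.$$

Fix $L\ge G$ such that $\|g_1-g_2\|+\bar\mu\|\nabla\omega(y)-\nabla\omega(z)\|\le L$ whenever $y,z\in K$, $g_1\in\partial f_1(y)$ and $g_2\in\partial f_2(z)$.

### 4.2 Null steps

**Lemma 4** *If iteration $k$ is a null step and $d_k:=\|x^{k+2}-x^{k+1}\|$, then*

$$\tfrac m2d_k^2\le\Delta_k-\Delta_{k+1}\qquad\text{and}\qquad\Delta_{k+1}\le Ld_k. \tag{12}$$

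*Proof* We have $Q_{k+1}\ge Q_k$ on $X$, and the new bundle contains both $a_k$ and $\bar f_1^{k+1}$. Using $a_k$ and (8),

$$-\Delta_{k+1}\ge a_k(x^{k+2})+Q_k(x^{k+2})\ge-\Delta_k+\tfrac m2d_k^2 .$$

Using $\bar f_1^{k+1}$ and (4),

$$-\Delta_{k+1}\ge\big[f_1(x^{k+1})+Q_k(x^{k+1})\big]+\langle g_1^{k+1}+\nabla Q_k(x^{k+1}),x^{k+2}-x^{k+1}\rangle .$$

The bracket is positive by Lemma 2(b), and the inner product is at least $-Ld_k$. □

### 4.3 Main result

If there are only finitely many centers, the last one is regarded as their cluster point. Let

$$w(\delta):=\max\{\|\nabla\omega(y)-\nabla\omega(z)\|:\ y,z\in K,\ \|y-z\|\le\delta\}.$$

By uniform continuity, $w(\delta)\to0$ as $\delta\to0$.

**Theorem 1** (cf. [3, Theorem 1]) *Let $\omega$ be continuously differentiable and satisfy (3), and let the level set $S$ be bounded.*

(i) *If $\delta=0$, every cluster point of the stability centers of Algorithm 1 is critical for (1).*

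(ii) *If $\delta>0$, the algorithm stops after finitely many iterations, and the returned point $\bar x$ satisfies*

$$\partial_{G\delta}[f_1+i_X](\bar x)\cap\big[\partial f_2(\bar x)+B(0;\bar\mu w(\delta))\big]\ne\emptyset. \tag{13}$$

(iii) *If moreover $\nabla\omega$ is locally Lipschitz, then*

$$\partial_{s_1\delta}[f_1+i_X](\bar x)\cap\big[\partial f_2(\bar x)+B(0;s_2\delta)\big]\ne\emptyset$$

*with $s_1=G$ and $s_2=\bar\mu L_\omega$, where $L_\omega>0$ is a Lipschitz constant of $\nabla\omega$ on $K$. Neither constant depends on $\delta$ or on the choices made during the run.*

*Proof* Suppose that the algorithm stops at iteration $k$. Then $t_k\le\delta$ and $\|r^k\|\le\bar\mu w(\delta)$, so (11) gives (13). For $\delta=0$, this is (2). A locally Lipschitz map is Lipschitz on the compact set $K$, so (iii) follows from $w(\delta)\le L_\omega\delta$.

Suppose now that the algorithm does not stop. Let $\bar x$ be any cluster point of the centers; there is at least one because $S$ is compact. We claim that

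$$\hat x^k\to\bar x\quad\text{and}\quad t_k\to0\qquad\text{along some subsequence of iterations.} \tag{14}$$

If there are infinitely many serious steps, then $\sum t_k^2<\infty$ over these steps, by Lemma 2(a) and because $f$ is bounded on $S$. Every center is the center of some serious iteration, so (14) holds. Otherwise, all late iterations are null steps with center $\bar x$. Since $\Delta_k\ge0$, the first inequality in (12) gives $d_k\to0$. The second then gives $\Delta_k\to0$, and (10) gives $t_k\to0$.

For $\delta>0$, (14) contradicts the stopping test, which proves (ii). For $\delta=0$, refine the subsequence so that the bounded vectors $\hat g_2^k$ converge to some $\bar g$. Along it, $r^k\to0$. We pass to the limit in the inequalities defining $\hat g_2^k\in\partial f_2(\hat x^k)$ and (11), using the continuity of $f_1$ and $f_2$. This yields $\bar g\in\partial f_2(\bar x)\cap\partial[f_1+i_X](\bar x)$ and proves (i). □

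### 4.4 Some comments on the proof

The proof never shows that $f_1(x^{k+1})-\check f_1^k(x^{k+1})\to0$. In [3], that limit is played against a margin $(1-\kappa)\underline\mu D(x^{k+1},\hat x^k)$ in the descent test. We use only the sign in Lemma 2(b), which is why $\kappa=1$ is admissible.

Theorem 1 also holds if (9) replaces (7) as the descent test, as in the implementation of [3]. Lemma 2(a) is then immediate. Lemma 2(b) remains true because (7) implies (9), so a failure of (9) is a failure of (7).

Finally, the same inequalities bound the number of iterations. The order $\delta^{-4}$ also appears for weakly convex problems in [8], with a different stationarity measure.

**Corollary 1** *Under the assumptions of Theorem 1 with $\delta>0$, the total number of serious and null steps is at most*

$$\Big(1+\frac{2\,(f(x^0)-\min_Xf)}{\kappa m\delta^2}\Big)\frac{8L^2}{m^2\delta^2}.$$

*Proof* At each such step $t_k>\delta$, so the first factor bounds the number of centers by Lemma 2(a). Put $\gamma=m/(2L^2)$. By (10), at each such step

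$$m\delta^2/2<\Delta_k\le2G^2/m\le1/\gamma .$$

For two consecutive steps with the same center, (12) gives $\Delta_k\ge\Delta_{k+1}(1+\gamma\Delta_{k+1})$. Hence

$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\gamma}{1+\gamma\Delta_{k+1}}\ge\frac\gamma2 .$$

If $J$ steps share a center, the last of them satisfies $J\gamma/2\le1/\Delta_k<2/(m\delta^2)$. Thus $J<8L^2/(m^2\delta^2)$. □

## 5 A variant for d-stationary points

Let $f_2=\max_{1\le i\le N}\psi_i$, where each $\psi_i:\Omega\to\mathbb R$ is convex and differentiable, hence continuously differentiable [11, Theorem 25.5]. Put

$$\theta_i:=f_2-\psi_i\ge0,\qquad A_\epsilon(x):=\{i:\theta_i(x)\le\epsilon\}.$$

We use the standard formula $\partial f_2(x)=\operatorname{conv}\{\nabla\psi_i(x):i\in A_0(x)\}$.

Following an idea of Pang, Razaviyayn and Alvarado [10], Algorithm 2 of [3] fixes $\epsilon>0$ and solves (5) once for each $i\in A_\epsilon(\hat x^k)$, with $\nabla\psi_i(\hat x^k)$ in place of $\hat g_2^k$. Denote the solution by $y_i^k$ and the associated quantities by $Q_k^i$, $\Delta_k^i$ and $t_k^i$. That algorithm takes as $x^{k+1}$ the solution with the largest $\Delta_k^i$, and uses the descent test (9). Theorem 2 of [3] asserts that, for $\delta=0$ and bounded $S$, the cluster points of the centers are d-stationary. With this selection rule, the assertion is false.

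**Example 1** Take $X=[-1,1]$, $f_1\equiv0$, $\psi_1(x)=x$, $\psi_2(x)=-2x-1$, $\omega(x)=x^2/2$, $\mu_k\equiv4$, $\epsilon=1$ and $x^0=0$. Both indices belong to $A_\epsilon(0)$, and the model is always identically zero. The subproblems give $(y_1^k,\Delta_k^1)=(\frac14,\frac18)$ and $(y_2^k,\Delta_k^2)=(-\frac12,\frac12)$, so $x^{k+1}=-\frac12$. Since $f(-\frac12)=f(0)$, the step is null, and the iteration repeats forever. The center $0$ is not even critical, because $\partial f_2(0)=\{1\}$ and $\partial[f_1+i_X](0)=\{0\}$.

The rule ignores how far $\psi_i$ is from being active. We therefore modify the algorithm in two ways, keeping the test (9) and the rules of Algorithm 1 for the prox-parameter.

- The trial point is $y_i^k$ for an index $i$ attaining $\Gamma_k:=\max_{i\in A_\epsilon(\hat x^k)}\big[\Delta_k^i-\theta_i(\hat x^k)\big]$.
- After a null step, the bundle also contains the aggregate linearizations of all the subproblems just solved.

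**Theorem 2** *Let $f_2$ be as above, let $\omega$ and $S$ be as in Theorem 1, and let $\epsilon>0$ and $\delta=0$. Then every cluster point $\bar x$ of the centers of the modified algorithm is d-stationary.*

*Proof* By (9), Lemma 2(a) still holds. Choose $G$, and then $L$, so that they also cover $g_2=\nabla\psi_i$ for all $i$. Lemmas 1 and 3 and the first inequality in (12) do not otherwise use $\hat g_2^k\in\partial f_2(\hat x^k)$, so they apply to each subproblem. Since some index is active, $0\le\Gamma_k\le Gt_k$.

We first find a sequence of iterations along which $\hat x^k\to\bar x$ and $\Gamma_k\to0$. If the algorithm stops, repeat its last iteration. If it makes infinitely many serious steps, argue as for (14).

Otherwise, all late iterations are null steps at $\bar x$. For every $i\in A_\epsilon(\bar x)$, the first inequality in (12) shows that $\Delta_k^i$ converges and that $y_i^{k+1}-y_i^k\to0$. Let $i$ be an index selected infinitely often. Whenever it is selected, the failure of (9) and the inequality

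$$f_2(x)\ge f_2(\bar x)-\theta_i(\bar x)+\langle\nabla\psi_i(\bar x),x-\bar x\rangle$$

give $f_1(y_i^k)+Q_k^i(y_i^k)>-\theta_i(\bar x)$. The last display in the proof of Lemma 4 then yields

$$\Delta_{k+1}^i-\theta_i(\bar x)\le L\|y_i^{k+1}-y_i^k\| .$$

Thus $\lim_k\Delta_k^i\le\theta_i(\bar x)$, and $\Gamma_k=\Delta_k^i-\theta_i(\bar x)\to0$ along the iterations that select $i$.

Now let $i\in A_0(\bar x)$. Along the sequence just found, $\theta_i(\hat x^k)\to0$. Hence $i\in A_\epsilon(\hat x^k)$ eventually, and

$$\tfrac m2(t_k^i)^2\le\Delta_k^i\le\Gamma_k+\theta_i(\hat x^k)\to0 .$$

Passing to the limit in (11) for subproblem $i$ gives $\nabla\psi_i(\bar x)\in\partial[f_1+i_X](\bar x)$. This set is convex, so it contains $\partial f_2(\bar x)$. □

## 6 Concluding remarks

Under a bounded level set, the convergence theorem of [3] follows from the three-point inequality and three elements of the bundle. The linearization at the center bounds $\Delta_k$ by the step length. The aggregate linearization makes $\Delta_k$ decrease along null steps, and the newest linearization forces its limit to be zero. The proof needs no second derivatives of $\omega$ and no constraint qualification, and it gives constants that do not depend on the run. We do not know whether the order $\delta^{-4}$ in Corollary 1 is sharp for this algorithm.
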